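# Buffer Allocation for a Locally Bursty Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally bursty adversary, introduced by Rosenbaum, has a global burst allowance $\sigma$ and a separate allowance $\beta(v)$ at each buffer $v$. The known space bounds for this model use only the maximum of $\beta$, and give every buffer the same size. We ask which *vectors* of buffer sizes permit online forwarding without overflow. We answer this question up to an absolute constant factor, for every $\beta$, every $\sigma$ and every single-destination tree, when capacities, packet sizes and the injection rate are all $1$. Besides $\sigma+1$ slots per buffer, an allocation must contain a separate layer of memory for each scale $2^j$. That layer must give $2^j$ slots to every connected set of buffers whose total allowance is at least $2^j$. This condition is necessary for all online protocols and sufficient for a centralized one. A local protocol needs only $O(\log(n+W))$ additional slots per buffer, where $n$ is the number of buffers and $W=\sum_v\beta(v)$.

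On paths and other trees of bounded degree, the condition becomes a family of entropy inequalities. In particular, the least total memory on these trees is $\Theta\big(n(\sigma+1)+W(1+H)\big)$, where $H$ is the Shannon entropy of $\beta/W$. A schedule that knows the injections in advance does not pay the term $WH$.

## 1 Introduction

A network that must not lose packets has to store them whenever they arrive faster than its links can carry them away. Its designer therefore makes two decisions: how much memory to install at each node, and which protocol to use for forwarding. The decisions interact, because a protocol can protect a small buffer by holding packets upstream or by pushing them downstream. In this paper we study how much freedom this leaves in the placement of memory.

We work in the adversarial queueing model of Borodin et al. [3], on trees in which all packets travel to the root. Against the classical adversary with rate $1$ and burst $\sigma$, Miller and Patt-Shamir [9] showed that buffers of size $\sigma+2$ suffice for a centralized protocol. Local protocols on a path need size $\Theta(\log n+\sigma)$, which the odd-even downhill (OED) protocol achieves [4, 11]. Later work treats intermediate degrees of locality [12] and multiple destinations [10]. For a centralized protocol with one destination, the classical adversary leaves no placement problem: every buffer needs $\sigma+1$ slots, and one more is enough.

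Rosenbaum [14] refined the adversary by adding a *local* burst allowance $\beta(v)$ at each buffer. Such allowances arise when flows are cut into packets and when packets are bundled. For $\beta\le B$, he gave an upper bound of $O(B\log n+\sigma)$ for OED. For $\beta\equiv B$ on a path, he gave a lower bound of $\Omega(B\log_B n+\sigma)$ for all online protocols.

Logarithmic overheads also appear in related models. For $n$ queues sharing one server, the competitive ratio for the maximum queue length is $\Theta(\log n)$ [1, 6], and cup games behave similarly (see [2]). Kothapalli and Scheideler [8] showed that, on a line with unreliable edges, online gathering needs buffers a factor $\Theta(\log n)$ larger than offline gathering.

These results concern a single buffer size shared by all nodes. They do not say whether a quiet node must pay for a bursty one, or whether a few large buffers can replace many medium ones. To our knowledge, the set of sufficient allocations against a locally bursty adversary has not been studied, even on a path with $\beta\equiv1$.

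### 1.1 Our Contributions

Throughout, edges have unit capacity, packets have unit size and a common destination, and the adversary has rate $1$. A *layering* of $\beta$ is a sequence of nonnegative integer vectors $w_0,w_1,\dots$ such that
$$
\beta(U)\ge 2^j\quad\Longrightarrow\quad w_j(U)\ge 2^j\qquad\text{for every connected set of buffers }U.
$$
Its *size* is the vector $s=\sum_j w_j$. Our main result (Theorems 1 and 2) is that layerings describe all sufficient allocations.

> For every layering of size $s$, some online protocol never overflows buffers of sizes $4s(v)+4\sigma+2$. Conversely, if any online protocol never overflows buffers of sizes $b(v)$, then some layering satisfies $4s(v)+4\sigma+2\le 292\,b(v)$ for all $v$ simultaneously.

We have not optimized the constant. The protocol in the first statement is centralized. We also give a local generalization of OED that realizes any layering, up to a constant factor and an additive $O(\log(n+W))$ per buffer.

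The characterization has several explicit consequences (Section 4.3). Define
$$
\operatorname{Ent}(U)=\sum_{v\in U}\beta(v)\log\frac{2\beta(U)}{\beta(v)} .
$$

- On trees of bounded degree, and up to constant factors, $b$ suffices if and only if $b\ge\sigma+1$ and $b(U)\ge\operatorname{Ent}(U)$ for every connected $U$.
- On these trees the least total memory is $\Theta(n(\sigma+1)+\operatorname{Ent}(V))$, where $V$ is the set of all buffers. The least common buffer size is $\Theta(\sigma+1+\max_U\operatorname{Ent}(U)/|U|)$, with the maximum over connected sets.
- On arbitrary trees the least total memory is $\Theta(n(\sigma+1)+\sum_k\mu_k)$. Here $\mu_k$ is the largest $q$ for which there are $k$ disjoint connected sets, each of allowance at least $q$.
- For $\beta\equiv B\ge1$, the least common buffer size is $\Theta(B\log n+\sigma)$ on every tree in which $n\ge2$ buffers share a final edge. This closes the $\log B$ gap between the bounds of [14] quoted above.

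### 1.2 Discussion of Our Results

The logarithm in [14] turns out to be the entropy of a uniform distribution. If the allowance is concentrated on a few nodes, the overhead shrinks accordingly. The entropy term is a cost of forwarding online, since an offline schedule needs only $O(\beta(v)+\sigma+1)$ slots at each $v$ (Appendix A).

On a path, this overhead can be moved but not removed. For $\beta\equiv1$ and $\sigma=0$, every second buffer can have constant size, yet any $k$ consecutive buffers need $\Omega(k\log k)$ slots in total. A node of high degree behaves differently, because its buffer can protect many branches at once (Example 2.4).

Our upper bounds build on the plateau method of [9, 11] and on its use for local bursts in [14]. The new feature is that a level may have a different thickness at each node, including thickness zero in the centralized protocol. Our adversary uses bursts on nested sets, as in [1, 6, 14], but chooses the sets according to both $\beta$ and the allocation under attack. It yields one inequality for each set of buffers. The right-hand side is a sum of supermodular functions, one per scale, and a classical decomposition theorem then splits the allocation into layers.

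The upper bounds also hold at rates below $1$. We do not determine how the optimal allocations improve as the rate decreases.

## 2 Model and Preliminaries

The network is a tree directed toward a sink. Let $V$ be the set of the $n$ other nodes. Each $v\in V$ has a parent $p(v)$ and one buffer, which serves the edge $(v,p(v))$. We assume that the sink has a single child $r$, since different subtrees of the sink form independent instances.

Connectivity always refers to the underlying undirected tree. A connected set $U\subseteq V$ has a unique node nearest the sink, called its *root*, and only the root's edge leaves $U$. For a vector $a$ we write $a(U)=\sum_{v\in U}a(v)$. Inequalities between vectors are pointwise, $\mathbb N$ includes $0$, and logarithms have base $2$. Terms of $\operatorname{Ent}$ with $\beta(v)=0$ are zero.

Buffers are initially empty. In each round $t=1,2,\dots$, the adversary first injects packets. Then all buffers act simultaneously, each sending at most one of its packets to its parent. The **load** $L^t(v)$ is the number of packets at $v$ between these two steps. Let $N_S^T$ be the number of packets injected into $S\subseteq V$ during the rounds $T$, and write $N_S^t$ when $T=\{t\}$.

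Every packet crosses the edge of $r$, so the definition in [14] takes the following form.

**Definition 2.1.** Let $\sigma\in\mathbb N$ and $\beta:V\to\mathbb N$. An injection pattern belongs to $\mathcal L(1,\sigma,\beta)$ if
$$
N_S^T\le |T|+\sigma+\beta(S)
$$
for all $S\subseteq V$ and all finite intervals $T$. We write $W=\beta(V)$.

### 2.1 Allocations and Layerings

**Definition 2.2.** An allocation $b:V\to\mathbb N$ is **feasible** if some deterministic online protocol maintains $L^t(v)\le b(v)$ for all $t$ and $v$ against every pattern in $\mathcal L(1,\sigma,\beta)$. The protocol may be centralized, and it may depend on the tree, $\sigma$, $\beta$ and $b$.

Randomization does not enlarge this set. Suppose a randomized protocol respects $b$ with probability $1$ on each fixed pattern. There are only countably many finite patterns, so one choice of its random bits works for all of them. That choice then works for every prefix of every pattern.

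The largest possible injection into $v$ in one round has $\beta(v)+\sigma+1$ packets. Hence every feasible allocation satisfies
$$
b\ge\beta+\sigma+1. \tag{1}
$$

**Definition 2.3.** Let $\gamma:V\to\mathbb N$, and let $m\in\mathbb N$ be least such that $\gamma(V)<2^m$. A **layering** of $\gamma$ is a sequence $w_0,\dots,w_{m-1}:V\to\mathbb N$ such that $w_j(U)\ge2^j$ whenever $U$ is connected and $\gamma(U)\ge2^j$. Its **size** is $s=\sum_j w_j$.

Taking $U=\{v\}$ gives $s(v)\ge\sum_{j:\,2^j\le\gamma(v)}2^j\ge\gamma(v)$.

**Example 2.4.** Let $\beta\equiv1$. On every tree, $w_j\equiv1$ is a layering, of size $\lfloor\log n\rfloor+1$.

On the path $1,\dots,n$, we can instead put $w_j(i)=2^j$ when $2^j$ divides $i$, and $w_j(i)=0$ otherwise. Every odd node then has size $1$.

On a star with center $r$, every connected set of two or more nodes contains $r$. Given $0\le k\le\lfloor\log n\rfloor$, we can therefore put the layers $1,\dots,k$ entirely at $r$, and use $w_j\equiv1$ for the others. The center has size $O(2^k+\log n)$, and each leaf has size $\lfloor\log n\rfloor+1-k$. For the largest $k$, the total is $O(n)$.

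## 3 Upper Bounds from Layerings

In this section we turn a layering into a protocol. We call a protocol *local* if the decision whether $v$ forwards depends only on the current loads of $v$, its parent and its siblings, and on fixed tables stored at those nodes.

**Theorem 1.** *Let $s$ be the size of a layering of $\beta$. There are online protocols with the following guarantees against $\mathcal L(1,\sigma,\beta)$, for all $t$ and $v$:*

*(a) a centralized protocol with $L^t(v)\le4s(v)+4\sigma+2$;*

*(b) a local protocol with $L^t(v)\le7s(v)+4\sigma+6\log(W+n)+7$.*

Some additive logarithm is necessary in (b). On a path with $\beta\equiv0$ and $\sigma=O(1)$ we have $s=0$, but local protocols need space $\Omega(\log n)$ [4, 11].

### 3.1 Levels and Plateaus

Give each node integer thresholds
$$
0=\theta_0(v)\le\theta_1(v)\le\dots\le\theta_m(v),\qquad\theta_{m+1}(v)=\infty .
$$
The **level** $\lambda_v(k)$ of the $k$th slot of $v$ is the index $\ell$ with $\theta_{\ell-1}(v)<k\le\theta_\ell(v)$.

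**Definition 3.1** (cf. [9, 11]). Let $y:V\to\mathbb N$ be a configuration, and let $0\le\ell\le m$. A node $v$ is **$\ell$-full** if $y(v)\ge\theta_\ell(v)$. Its **$\ell$-excess** is $e^\ell_y(v)=(y(v)-\theta_\ell(v))^+$. An **$\ell$-plateau** is a connected component of the set of $\ell$-full nodes.

It is enough to bound the excess of plateaus.

**Lemma 3.2.** *Let $w_0,\dots,w_{m-1}$ be a layering of $\gamma$ of size $s$, and set $\theta_\ell=3(w_{m-1}+\dots+w_{m-\ell})$. Suppose that $e^\ell_y(U)\le\sigma+\gamma(U)$ for every $\ell$ and every $\ell$-plateau $U$ of $y$. Then $y\le3s+3\sigma$.*

*Proof.* Let $k$ be the largest $\ell\in\{0,\dots,m\}$ such that $\ell=0$ or $2^{m-\ell}\ge\sigma$. We show by induction on $\ell\le k$ that every $\ell$-plateau $U$ has $\gamma(U)<2^{m-\ell}$.

For $\ell=0$ this follows from $\gamma(V)<2^m$. For $\ell\ge1$, the plateau $U$ lies in an $(\ell-1)$-plateau $U'$, so
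$$
3w_{m-\ell}(U)\le e_y^{\ell-1}(U')\le\sigma+\gamma(U')<3\cdot2^{m-\ell}.
$$
By the definition of a layering, $\gamma(U)<2^{m-\ell}$.

Now let $U$ be a $k$-plateau. If $k=m$, then $\gamma(U)=0$. Otherwise $2^{m-k-1}<\sigma$, so $\gamma(U)<2\sigma$. In both cases $e^k_y(U)\le3\sigma$. Thus $y\le\theta_k+3\sigma\le3s+3\sigma$. ∎

We will compare the excess of a set $S$ with the backlog of a single server that receives only the injections into $S$ (cf. [10, Definition 2.2]):
$$
Q^t(S)=\max_{0\le t'\le t}\Big(N_S^{(t',t]}-(t-t')\Big).
$$

**Lemma 3.3.** *For every pattern in $\mathcal L(1,\sigma,\beta)$:*

1. $0\le Q^t(S)\le\sigma+\beta(S)$;
2. $Q^t(S)\ge Q^{t-1}(S)+N_S^t-1$;
3. $Q^t(S)\ge\sum_iQ^t(S_i)$ *for disjoint subsets $S_i$ of $S$.*

*Proof.* The first two statements follow from the definitions. For the third, let $t_i$ attain the maximum for $S_i$, and let $t'=\min_i t_i$. Then $N_S^{(t',t]}\ge\sum_iN_{S_i}^{(t_i,t]}$ and $t-t'\le\sum_i(t-t_i)$. ∎

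In the proofs of the next two lemmas, $\ell$ is fixed and omitted from the notation. We write $x$ for the configuration at the end of round $t-1$, $x^+$ for the configuration after the injections of round $t$, and $y$ for the configuration at the end of round $t$. A node *has excess* if its excess is positive.

### 3.2 A Centralized Protocol

The protocol pretends that each buffer starts with one dummy packet. Sending a dummy means leaving the edge idle and updating the protocol's records. In this subsection, a configuration gives the number of real and dummy packets at each node, *minus one*. The initial configuration is therefore $0$. As long as configurations stay nonnegative, every buffer has something to send, and $L^t\le x^++1$.

If the nodes of $F\subseteq V$ forward, the outcome is
$$
y(v)=x^+(v)+|\{c\in F:p(c)=v\}|-\mathbf 1[v\in F].
$$
Call $F$ **admissible** if $y\ge0$.

**Definition 3.4.** In each round, the **minimum-level protocol** chooses an admissible $F$ that minimizes $\sum_v\sum_{k=1}^{y(v)}\lambda_v(k)$.

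**Lemma 3.5.** *Under the minimum-level protocol, with any thresholds, every $\ell$-plateau $U$ at the end of round $t$ has $\ell$-excess at most $Q^t(U)$.*

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Form the residual graph on $V$ and the sink: it has the arc $v\to p(v)$ if $v\notin F$, and the arc $p(v)\to v$ if $v\in F$. Switching membership in $F$ along a residual path changes $y$ by moving one packet from the start of the path to its end.

Let $R$ be the set of vertices reachable in this graph from nodes that have excess in $y$, including those nodes themselves. Moving an excess packet to the sink or to a non-full node would preserve admissibility and lower the objective. So $R$ consists of nodes of $V$ that are full in $y$.

No residual arc leaves $R$. Hence each component $K$ of $R$ in the tree sends one packet out and receives none:
$$
y(K)=x^+(K)-1. \tag{2}
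$$

*Claim.* If a plateau $P$ of $x$ meets $R$, then every node of $P$ is full in $y$.

*Proof of Claim.* The edges of the nodes in $F$ form a flow. Decompose it into edge-disjoint paths, each starting at a node with $y<x^+$ and ending at the sink or at a node with $y>x^+$. If such a path ends in $P$, its endpoint has excess in $y$, and so belongs to $R$.

Suppose $u\in P$ is not full in $y$. Then $y(u)<x^+(u)$, so some path $\pi$ of the decomposition starts at $u$. Every vertex of $\pi$ can reach $u$ in the residual graph, and $u\notin R$. Therefore $\pi$ avoids $R$. In particular, $\pi$ does not end in $P$, so it uses the unique edge leaving $P$.

Let $v$ be a node of $P\cap R$ nearest the sink. It does not lie on $\pi$, so it is not the root of $P$. Thus $p(v)\in P\setminus R$, which forces $v\in F$. The path that uses the edge of $v$ differs from $\pi$, so it cannot leave $P$. It therefore ends at a node of $P\cap R$ nearer the sink than $v$. This contradiction proves the claim.

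Now let $U$ be a plateau of $y$ with positive excess. The set $R\cap U$ is a nonempty union of components of $R$, and it carries all the excess of $U$. By (2),
$$
e_y(U)=y(R\cap U)-\theta(R\cap U)\le e_x(R\cap U)+N_U^t-1 .
$$
By the claim, each plateau of $x$ that meets $R\cap U$ is contained in $U$. The induction hypothesis and Lemma 3.3(3) give $e_x(R\cap U)\le Q^{t-1}(U)$. Lemma 3.3(2) completes the proof. ∎

### 3.3 A Local Protocol

We now use no dummies, and configurations count real packets. The rule is that a packet moves whenever it can be promised a slot of no higher level.

**Definition 3.6.** In the **layered downhill protocol**, $r$ forwards whenever it is nonempty. Each $u\in V$ lists its nonempty children $c_1,c_2,\dots$ in nonincreasing order of $\lambda_c(x^+(c))$. The child $c_i$ forwards if and only if
$$
\lambda_u(x^+(u)+i)\le\lambda_{c_i}(x^+(c_i)).
$$

The children that forward form a prefix of the list. On a path with $\theta_\ell\equiv2\ell$ for all $\ell$, this is exactly the OED rule of [4, 11].

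**Lemma 3.7.** *Suppose that $\theta_{\ell+1}\ge\theta_\ell+2$ for all $\ell$. Under the layered downhill protocol, every $\ell$-plateau $U$ at the end of round $t$ has $\ell$-excess at most $Q^t(U)+|U|$.*

*Proof.* Call a packet sent in round $t$ *high* if its sender has excess in $x^+$, and *low* otherwise. The sender of a high packet is full in $y$. Let $k(u)$ be the number of packets that $u$ receives from its children. We need two facts.

(D1) *If $u\in V$ receives a low packet, then $x^+(u)+k(u)\le\theta(u)$.* Indeed, the last forwarding child in the list also sends a low packet, so $\lambda_u(x^+(u)+k(u))\le\ell$.

(D2) *If $v$ has excess in $x^+$ and does not forward, then $u=p(v)$ lies in $V$ and has excess in $y$.* Indeed, $v\ne r$, and the first refused child of $u$ has its top packet at level at least $\ell+1$. So $\lambda_u(x^+(u)+k(u)+1)\ge\ell+2$. Hence $x^+(u)+k(u)\ge\theta_{\ell+1}(u)\ge\theta(u)+2$, and $u$ sends at most one packet.

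For a node $v$ that is full in $y$, let $U_y(v)$ be the largest connected set of full nodes with root $v$. Call $v$ *open* in $y$ if $p(v)$ is the sink or has no excess in $y$. The root of a plateau is open, so it suffices to prove by induction on $t$ that
$$
e_y(U)\le Q^t(U)+|U|\qquad\text{for }U=U_y(v),\text{ whenever }v\text{ is full and open in }y. \tag{3}
$$
This is trivial for $t=0$. For $t\ge1$, fix such a $v$. Let $\delta=1$ if $v$ sends a high packet, and $\delta=0$ otherwise.

*Step 1: counting high packets.* For every node $u$,
$$
e_y(u)\le e_{x^+}(u)+\#\{\text{high packets received by }u\}-\#\{\text{high packets sent by }u\}.
$$
If $u$ receives only high packets, this is immediate. Otherwise, (D1) shows that $e_y(u)=0$ and that $u$ sends no high packet.

A high packet received in $U$ comes from a child that is full in $y$, and hence from within $U$. Only $v$ can send a packet out of $U$. Summing over $U$ gives
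$$
e_y(U)\le e_x(U)+N_U^t-\delta. \tag{4}
$$

*Step 2: if $u\in U$ is full in $x$, then $U_x(u)\subseteq U$.* By (D1), $u$ receives no low packet. So a child of $u$ that is full in $x$ sends either a high packet or nothing. That child is full in $y$, and therefore lies in $U$. Repeating the argument at the child proves the inclusion.

*Step 3: applying the induction hypothesis.* If $\delta=1$, put $U'=U$. In this case $v$ is open in $x$. Indeed, if $p(v)\in V$, then $p(v)$ receives at least one packet and sends at most one, so $x(p(v))\le y(p(v))$.

If $\delta=0$, put $U'=U\setminus\{v\}$. Since $v$ is open in $y$, (D2) shows that $v$ has no excess in $x^+$, and hence none in $x$.

In both cases $e_x(U)=e_x(U')$. Consider the components of the set of nodes of $U'$ that are full in $x$. By Step 2, each has the form $U_x(u)$, where $u$ is its root. One of the following holds:

- $p(u)$ is a node of $U'$ that is not full in $x$;
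- $\delta=1$ and $u=v$;
- $\delta=0$ and $p(u)=v$.

In each case $u$ is open in $x$. The induction hypothesis and Lemma 3.3(3) now give
$$
e_x(U)\le Q^{t-1}(U)+|U'|=Q^{t-1}(U)+|U|-1+\delta .
$$
Together with (4) and Lemma 3.3(2), this proves (3). ∎

*Proof of Theorem 1.* Recall that one round injects at most $\beta(v)+\sigma+1\le s(v)+\sigma+1$ packets into $v$.

For (a), run the minimum-level protocol with the thresholds of Lemma 3.2 for $\gamma=\beta$. By Lemmas 3.5, 3.3(1) and 3.2, the configuration at the end of each round is at most $3s+3\sigma$. Adding the next injections and one dummy gives $4s+4\sigma+2$.

For (b), let $\gamma=\beta+1$, and let $m'$ be least with $W+n<2^{m'}$. Thus $m'\le\log(W+n)+1$. Extend the given layering by zero vectors, and put
$$
w'_0\equiv1,\qquad w'_j=2w_{j-1}+2\quad(1\le j<m').
$$
If $j\ge1$ and $\gamma(U)\ge2^j$, then $\beta(U)\ge2^{j-1}$ or $|U|\ge2^{j-1}$. So $w'$ is a layering of $\gamma$, of size $s'\le2s+2m'$.

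Run the layered downhill protocol with the thresholds that Lemma 3.2 assigns to $w'$. Consecutive thresholds differ by at least $3$. By Lemmas 3.7 and 3.3(1), every plateau $U$ has excess at most $\sigma+\beta(U)+|U|=\sigma+\gamma(U)$. Lemma 3.2 then gives $L^t\le3s'+3\sigma+(s+\sigma+1)$, which implies the stated bound. ∎

## 4 Lower Bounds on Allocations

We now show that every feasible allocation contains a layering, up to scaling, whatever protocol it was designed for.

**Theorem 2.** *If $b$ is feasible, then $b\ge\sigma+1$, and $\beta$ has a layering of size $s\le72b$.*

The proof uses the following set functions. Given weights $\gamma:V\to\mathbb N$, a support $X\subseteq V$ and an integer threshold $q\ge1$, the corresponding **surplus function** is
$$
g(U)=\sum_{K\text{ a component of }U\cap X}(\gamma(K)-q)^+\qquad(U\subseteq V).
$$
Note that $g(U)$ is the sum of the values of $g$ on the components of $U$.

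### 4.1 The Adversary

Fix a feasible allocation $b$, and let $m$ be least with $W<2^m$. For $0\le j<m$, put
$$
V_j=\{v\in V:12\,b(v)\le2^j\}.
$$
These are the buffers that are small at scale $2^j$. Let $g_j$ be the surplus function with weights $\beta$, support $V_j$ and threshold $2^j$. Let $\Gamma=\sum_jg_j$.

**Lemma 4.1.** *For every $U\subseteq V$, we have $12\,b(U)\ge\Gamma(U)$.*

*Proof.* Fix a deterministic protocol that respects $b$. A *burst on $U$* injects $\beta(v)$ packets into each $v\in U$ in a single round. A *cascade* is a finite, possibly empty, sequence of bursts on sets $S_1,S_2,\dots$ in rounds $t_1<t_2<\cdots$, such that $t_i-t_{i-1}\ge\beta(S_i)$ for $i\ge2$.

Every cascade belongs to $\mathcal L(1,0,\beta)\subseteq\mathcal L(1,\sigma,\beta)$. Indeed, the first burst in an interval $T$ contributes at most $\beta(S)$ to $N^T_S$, and the later bursts in $T$ together contribute at most $|T|$.

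Call $(A,t,U)$ *ready* if $A$ is a cascade whose bursts precede round $t$, and adding a burst on $U$ in round $t$ gives another cascade. Readiness passes to subsets of $U$. The *free space* $f(v)$ of such a triple is $b(v)$ minus the number of packets at $v$ at the end of round $t-1$ under $A$. Since the protocol respects $b$ on $A$, we have $0\le f\le b$.

*Claim.* Every ready triple $(A,t,U)$ satisfies $12f(U)\ge\Gamma(U)$.

The lemma is the case in which $A$ is empty and $t=1$. We prove the claim by induction on $|U|$. It is trivial for the empty set. For a disconnected set, it follows by summing over components. So let $U$ be connected, and put $Y=\beta(U)$.

*Case 1: some $h\in U$ has $12b(h)>Y$.* If $2^j\ge Y$, then $g_j$ vanishes on all subsets of $U$. If $2^j<Y$, then $h\notin V_j$. Hence
$$
\Gamma(U)=\Gamma(U\setminus\{h\})\le12f(U\setminus\{h\})\le12f(U).
$$

*Case 2: every $v\in U$ has $b(v)\le Y/12$.* By (1), we have $Y\ge12$ and $\beta(v)\le Y/12$ for all $v\in U$.

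We first split $U$. Let $h$ be a weighted centroid of $U$, so that each component of $U\setminus\{h\}$ has $\beta$-weight at most $Y/2$. These components can be divided into two groups, each of weight at most $2Y/3$. If some component has weight at least $Y/3$, let it be the first group. Otherwise, add components to the first group until its weight reaches $Y/3$.

Adding $h$ to both groups gives connected sets $U_1,U_2$ with
$$
U_1\cup U_2=U,\qquad U_1\cap U_2=\{h\},\qquad 1\le\tau:=\max_i\beta(U_i)\le 3Y/4 .
$$
In particular, both are proper subsets of $U$.

The split loses little surplus. Every component of $U\cap V_j$ that avoids $h$ is a component of exactly one $U_i\cap V_j$. A component $K$ containing $h$ is replaced by $K_1=K\cap U_1$ and $K_2=K\cap U_2$, and
$$
(\beta(K)-2^j)^+\le(\beta(K_1)-2^j)^++(\beta(K_2)-2^j)^++2^j .
$$
Only scales with $2^j<Y$ contribute to $\Gamma(U)$, and these powers of two sum to less than $2Y$. Therefore
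$$
\Gamma(U)\le\Gamma(U_1)+\Gamma(U_2)+2Y. \tag{5}
$$

Now let $A'$ be $A$ followed by a burst on $U$ in round $t$. Both triples $(A',t+\tau,U_i)$ are ready, and they have the same free space $f'$. The burst adds $Y$ packets to $U$, and at most $\tau$ packets leave $U$ in rounds $t,\dots,t+\tau-1$. Thus
$$
f(U)\ge f'(U)+Y-\tau\ge f'(U_1)+f'(U_2)-f'(h)+Y/4 .
$$
We have $f'(h)\le b(h)\le Y/12$. The induction hypothesis and (5) give
$$
12f(U)\ge\Gamma(U_1)+\Gamma(U_2)-Y+3Y\ge\Gamma(U).\qquad∎
$$

### 4.2 Separating the Scales

Lemma 4.1 says that every set has enough memory for all scales together. We need a single division of each buffer among the scales that works for all sets. This is an instance of the theory of polymatroid sums [5]. We derive it from the following result.

**Discrete sandwich theorem** (Frank [7]). *Let $g,h:2^V\to\mathbb Z$ satisfy $g(\emptyset)=h(\emptyset)=0$ and $g\le h$. If $g$ is supermodular and $h$ is submodular, then some $z:V\to\mathbb Z$ satisfies $g(U)\le z(U)\le h(U)$ for all $U\subseteq V$.*

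**Lemma 4.2.** *Let $g_1,\dots,g_k$ be any surplus functions. Suppose that $a:V\to\mathbb N$ satisfies $a(U)\ge\sum_ig_i(U)$ for every connected $U$. Then there are $z_1,\dots,z_k:V\to\mathbb N$ such that $\sum_iz_i\le a$ and $z_i(U)\ge g_i(U)$ for all $i$ and $U$.*

*Proof.* We first check that a surplus function $g$, with parameters $\gamma,X,q$, is supermodular. In a tree, the number $\kappa(S)$ of components of $S$ equals $|S|$ minus the number of edges inside $S$. The number of edges inside $S$ is supermodular, so $\psi(S)=\gamma(S)-q\kappa(S)$ is supermodular.

Moreover, $g(U)=\max_{S\subseteq U\cap X}\psi(S)$, because from each component of $U\cap X$ it is best to take everything or nothing. If $S$ and $S'$ attain the maximum for $U$ and $U'$, then
$$
g(U)+g(U')\le\psi(S\cup S')+\psi(S\cap S')\le g(U\cup U')+g(U\cap U').
$$

Summing over components extends the hypothesis on $a$ to all sets $U$. Apply the sandwich theorem to $g_1$ and the submodular function $U\mapsto a(U)-\sum_{i\ge2}g_i(U)$, obtaining $z_1$. Evaluating on singletons gives $0\le z_1\le a$. The vector $a-z_1$ satisfies the hypothesis for $g_2,\dots,g_k$, and induction on $k$ finishes the proof. ∎

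*Proof of Theorem 2.* The first assertion follows from (1). Apply Lemma 4.2 to $a=12b$ and the functions $g_0,\dots,g_{m-1}$ of Section 4.1, obtaining $z_0,\dots,z_{m-1}$. If $m=0$, the empty layering suffices. Otherwise, put $w_0\equiv1$ and
$$
w_{j+1}(v)=2z_j(v)+2^{j+1}\,\mathbf 1[v\notin V_j]\qquad(0\le j\le m-2).
$$

Let $U$ be connected with $\beta(U)\ge2^{j+1}$. If $U\not\subseteq V_j$, the second term gives $w_{j+1}(U)\ge2^{j+1}$. If $U\subseteq V_j$, then $z_j(U)\ge\beta(U)-2^j\ge2^j$, and the first term gives the same bound. So $w$ is a layering. Its size satisfies
$$
s(v)\le1+24b(v)+\sum_{j\ge0:\,2^j<12b(v)}2^{j+1}\le72b(v).\qquad∎
$$

### 4.3 Consequences

Theorems 1 and 2 reduce questions about online forwarding to static covering problems. We use two elementary tools to solve them.

The first is greedy cutting, a standard device for max-min tree partitioning (a problem studied in [13]). Let $U$ be a connected set with nonnegative weights, and let $q\ge1$. While the remaining tree has weight at least $q$, choose a deepest node whose remaining subtree has weight at least $q$, and remove that subtree as a *piece*. The pieces are disjoint connected sets of weight at least $q$. Deleting their roots from $U$ leaves only components of weight less than $q$.

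The second tool is truncation. Put $\gamma_j=\min(\beta,2^j)$. If $\beta(U)\ge2^j$, then $\gamma_j(U)\ge2^j$, so the vectors $\gamma_j$ themselves form a layering. For integers $1\le c\le Y$,
$$
\frac c2\log\frac{2Y}{c}\ \le\sum_{j\ge0:\,2^j\le Y}\min(c,2^j)\ \le\ 3c\log\frac{2Y}{c}. \tag{6}
$$
To see this, let $i=\lfloor\log c\rfloor$ and $d=\lfloor\log Y\rfloor-i$. The sum equals $2^{i+1}-1+cd$, which lies between $c(1+d)$ and $c(2+d)$. Also $d\ge0$ and $|d-\log(Y/c)|<1$.

**Corollary 4.3** (entropy criterion).

*(a) On every tree, if $a:V\to\mathbb N$ satisfies $a(U)\ge\operatorname{Ent}(U)$ for all connected $U$, then $48a+4\sigma+6$ is feasible.*

*(b) If every node has at most $\Delta$ children and $b$ is feasible, then $b(U)\ge\operatorname{Ent}(U)/(144(\Delta+2))$ for all connected $U$.*

*Proof.* (a) For $1\le j<m$, let $\tilde g_j$ be the surplus function with weights $\gamma_j$, support $V$ and threshold $2^{j-1}$. For connected $U$, the value $\tilde g_j(U)$ is at most $2\gamma_{j-1}(U)$, and it vanishes unless $2^{j-1}\le\beta(U)$. By (6),
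$$
\sum_j\tilde g_j(U)\le6\operatorname{Ent}(U)\le6a(U).
$$
Apply Lemma 4.2 to $6a$, obtaining vectors $z_j$. If $U$ is connected and $\beta(U)\ge2^j$, then $z_j(U)\ge\gamma_j(U)-2^{j-1}\ge2^{j-1}$. Hence $w_0\equiv1$ and $w_j=2z_j$ define a layering of size at most $12a+1$. Apply Theorem 1(a).

(b) Let $w$ be the layering from Theorem 2. For each $j$ with $2^j\le\beta(U)$, cut $U$ greedily with weights $\gamma_j$ and $q=2^j$. This produces $k\ge1$ pieces, each of weight at most $(\Delta+1)q$, and a remainder of weight less than $q$. Each piece $K$ has $w_j(K)\ge q$. Thus
$$
\gamma_j(U)\le(\Delta+2)kq\le(\Delta+2)w_j(U).
$$
Summing over $j$ and using (6) gives $\frac12\operatorname{Ent}(U)\le72(\Delta+2)\,b(U)$. ∎

The star in Example 2.4 shows that the constant in (b) must depend on the degree.

**Corollary 4.4** (total memory). *Let $M$ be the minimum of $b(V)$ over feasible allocations. For $1\le k\le n$, let $\mu_k$ be the largest $q$ such that $V$ contains $k$ disjoint nonempty connected sets, each of $\beta$-weight at least $q$.*

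*(a) On every tree, $M=\Theta\big(n(\sigma+1)+\sum_k\mu_k\big)$.*

*(b) On trees of bounded degree, $M=\Theta(n(\sigma+1)+\operatorname{Ent}(V))$. This order is attained with*
$$
b(v)=O\Big(\sigma+1+\beta(v)\log\frac{2W}{\beta(v)}\Big),
$$
*and by a local protocol if $\beta\ge1$.*

*Proof.* (a) Let $\nu(q)$ be the largest number of disjoint connected sets of weight at least $q$. Every layering has $w_j(V)\ge2^j\nu(2^j)$. Conversely, cut $V$ greedily with weights $\beta$ and $q=2^j$, and place $2^j$ slots at the root of each piece. This gives a valid $w_j$ with $w_j(V)\le2^j\nu(2^j)$.

The least total size of a layering is therefore $\sum_j2^j\nu(2^j)$. Since $\nu$ is nonincreasing, this is within a factor of $2$ of $\sum_{q\ge1}\nu(q)=\sum_k\mu_k$. Now apply Theorems 1 and 2.

(b) The lower bound follows from (1) and Corollary 4.3(b). For the upper bound, apply Theorem 1 to the layering $(\gamma_j)$. By (6), its size at $v$ is at most $3\beta(v)\log(2W/\beta(v))$.

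If $\beta\ge1$, then $n\le W$. Writing $c=\beta(v)$ and using $\log c\le c-1$ for positive integers, we get
$$
\log(W+n)\le\log(2W/c)+c-1\le c\log(2W/c).
$$
So the additive term in Theorem 1(b) is absorbed. ∎

For $W>0$ we have $\operatorname{Ent}(V)=W(1+H)$, where $H$ is the entropy of $\beta/W$. This is the formula in the abstract.

**Corollary 4.5** (equal buffers). *Let $K^*$ be the least $K$ for which $b\equiv K$ is feasible.*

*(a) On every tree, a local protocol achieves maximum load $O(K^*+\log n)$.*

*(b) On trees of bounded degree, $K^*=\Theta(\sigma+1+\max_U\operatorname{Ent}(U)/|U|)$, where $U$ ranges over nonempty connected sets.*

*(c) On every tree with $n\ge2$ and $\beta\equiv B\ge1$, we have $K^*=\Theta(B\log n+\sigma)$.*

*Proof.* By (1), $W+n\le nK^*$. So (a) follows from Theorems 2 and 1(b). Part (b) follows from (1) and Corollary 4.3.

For the upper bound in (c), use the layering $w_j=\min(B,2^j)$, whose size is $O(B\log n)$ by (6). For the lower bound, apply Lemma 4.1 with $b\equiv K^*$ and $U=V$. At least $\log(W/(48K^*))$ indices $j$ satisfy $12K^*\le2^j\le W/2$. Each of them has $V_j=V$ and $g_j(V)\ge W/2$. With $\alpha=K^*/B\ge1$, we obtain
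$$
24\alpha\ge\log\frac{n}{48\alpha}.
$$
Hence $\log n\le24\alpha+\log(48\alpha)\le31\alpha$. Finally, $K^*\ge\sigma$ by (1). ∎

**Remark 4.6.** On a path, the order of the total memory does not depend on where the bursty nodes lie. The order of the common buffer size does. Take $n=kd$ and $\sigma=0$, with $\beta=B\ge1$ at the nodes $d,2d,\dots,kd$ and $\beta=0$ elsewhere. An interval containing $i\ge1$ bursty nodes has $\operatorname{Ent}=iB\log(2i)$, and the shortest such interval has $(i-1)d+1$ nodes. Hence
$$
K^*=\Theta\Big(B\Big(1+\frac{\log k}{d}\Big)\Big).
$$
Spacing the bursty nodes $\log k$ apart therefore removes the logarithmic factor from the common buffer size.

## Appendix A: Comparison with Offline Schedules

A standard time-expanded network shows that the entropy term disappears when the injections are known in advance.

**Proposition A.1.** *Every finite pattern in $\mathcal L(1,\sigma,\beta)$ has an offline schedule with $L^t(v)\le2\beta(v)+2\sigma+2$ for all $t$ and $v$.*

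*Proof.* Suppose all injections occur by round $t_0$. Create a vertex $(v,t)$ with supply $N^t_{\{v\}}$ for each $v\in V$ and $1\le t\le t_0$. Give it a forwarding arc of capacity $1$ to $(p(v),t)$, and a storage arc of capacity $\beta(v)+\sigma$ to $(v,t+1)$. Arcs whose heads do not exist lead to a common terminal.

Let $X$ be a nonempty weakly connected set of non-terminal vertices. It projects to a set $S\subseteq V$ and to an interval $T$ of rounds. For each $t\in T$, some forwarding arc of round $t$ leaves $X$. For each $v\in S$, some storage arc of $v$ leaves $X$. The capacity leaving $X$ is therefore at least $|T|+\beta(S)+\sigma\ge N_S^T$, which is at least the supply of $X$. Summing over weak components extends this inequality to arbitrary $X$.

By the max-flow min-cut theorem, an integral flow carries all the supply to the terminal. Its forwarding arcs define admissible sets in the sense of Section 3.2. The resulting configurations are the flows on the storage arcs, so they are at most $\beta+\sigma$. Adding one round of injections and one dummy gives the stated bound. After round $t_0$, the remaining packets can be delivered one at a time within the same bound. ∎
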